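# An Elementary Global Convergence Analysis for the NIC Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NIC flow is the gradient flow behind the subspace tracking algorithms based on the novel information criterion (NIC). Liu, Yan, Sreeram, and Teo established its convergence through center manifold theory. In this paper, their theorem is derived from one inequality, which bounds the distance from the value of the criterion to a finite set by the squared norm of the gradient. The inequality is proved by comparing two sums term by term, with no Hessian, manifold theory, or invariance principle. The same argument shows that every trajectory converges exponentially to a point, even when that point is a saddle, at an explicit rate independent of the initial condition.**

***Index Terms*—Exponential convergence, gradient inequality, matrix differential equation, novel information criterion.**

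## I. INTRODUCTION

Learning algorithms for principal subspace analysis are commonly studied through an associated differential equation, the Oja flow [1] being the classical example. The algorithms of Miao and Hua [2] optimize a logarithmic index, the novel information criterion (NIC), and their equation is known as the NIC flow. Its main convergence theorem is due to Liu, Yan, Sreeram, and Teo [3, Th. 4.3]. Every trajectory approaches the set of orthonormal bases of an invariant subspace. If that subspace is the principal one, the trajectory converges to a single point, and does so exponentially. The proof in [3] computes the Hessian, identifies its kernel with a tangent space, and applies the attraction and reduction theorems for center manifolds.

Gradient inequalities offer another route. Łojasiewicz's theorem on analytic functions [4] gives convergence to a point, and it has been applied to principal component flows [5]. That theorem is deep, and it does not by itself give an exponential rate. For the rate, one needs the inequality with exponent one half, as used by Polyak [6]. This is usually obtained from the Morse–Bott property [7], which leads back to the Hessian.

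The results closest to ours concern quadratic trace functions with orthogonality constraints. For these, Liu, Wu, and So [8] proved the exponent one half near all stationary points, by classifying those points and estimating the distance to them. Explicit inequalities relative to the optimal subspace appear in [9] and [10].

In this paper, an inequality of this type is proved for the NIC directly, on its whole domain, without first locating any stationary point. After a rotation of the columns, both the criterion and its squared gradient norm split into one term per column. Each column then requires only elementary bounds on the logarithm. The rotation is modeled on the Rayleigh–Ritz procedure, and the estimate is a relative of the Kato–Temple bound, by which the error of a Rayleigh quotient is quadratic in its residual [11]. None of the cited results is needed in the proofs.

Section II fixes the notation and the problem. Section III gives a short lemma on gradient systems. The inequality and the convergence theorem are proved in Section IV, and Section V concludes.

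## II. PRELIMINARIES

### A. Notations and Acronyms

| | |
|---|---|
| $\mathcal R^{n\times r}$ | Real $n\times r$ matrices. |
| $A^{\mathrm T}$, $I_r$ | Transpose of $A$, identity matrix of order $r$. |
| $A>0$ | $A$ is symmetric positive definite. |
| $\Vert A\Vert$ | Frobenius norm (Euclidean norm for vectors). |
| $\operatorname{dist}(x,\mathcal S)$ | Distance from a point $x$ to a set $\mathcal S$. |
| NIC | Novel information criterion. |

### B. Problem Formulation

As in [3], let $R\in\mathcal R^{n\times n}$ be symmetric, with eigenvalues

$$\lambda_1\ge\cdots\ge\lambda_r>\lambda_{r+1}\ge\cdots\ge\lambda_n\ge0$$

and corresponding orthonormal eigenvectors $u_1,\dots,u_n$. Zero and repeated eigenvalues are allowed. On the open set $\mathcal D\triangleq\{W\in\mathcal R^{n\times r}\mid W^{\mathrm T}RW>0\}$, the NIC is the smooth function

$$J(W)\triangleq\tfrac12\left[\|W\|^2-\ln\det(W^{\mathrm T}RW)\right].\tag{1}$$

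Since $d(\ln\det S)=\operatorname{tr}(S^{-1}dS)$, its negative gradient flow is the NIC flow

$$\dot W=-\nabla J(W)=RW(W^{\mathrm T}RW)^{-1}-W,\qquad W(0)=W_0\in\mathcal D.\tag{2}$$

The problem is to describe $W(t)$ as $t\to\infty$, especially near the set

$$\mathcal M\triangleq\{[u_1,\dots,u_r]\,Q\mid Q\in\mathcal R^{r\times r},\ Q^{\mathrm T}Q=I_r\}$$

of orthonormal bases of the principal eigenspace. This set is compact. It does not depend on the choice of eigenvectors, because $\lambda_r>\lambda_{r+1}$.

## III. STABILITY ANALYSIS OF GRADIENT SYSTEMS

The only dynamical tool needed is the following form of the classical finite length argument [4], [6].

*Lemma 3.1:* Let $f$ be a smooth function on an open subset $U$ of a Euclidean space, with $\{x\in U\mid f(x)\le a\}$ compact for every $a$. Suppose that there are a nonempty finite set $\mathcal F$ of real numbers and a constant $\gamma>0$ such that

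$$\|\nabla f(x)\|^2\ge2\gamma\operatorname{dist}(f(x),\mathcal F),\qquad x\in U.\tag{3}$$

Then, for every $x(0)\in U$, the equation $\dot x=-\nabla f(x)$ has a unique solution on $[0,\infty)$, and $\|x(t)-x_\infty\|\le Ce^{-\gamma t}$ for some stationary point $x_\infty\in U$ and some constant $C$.

*Proof:* Along the unique local solution, $h(t)\triangleq f(x(t))$ satisfies

$$\dot h=-\|\dot x\|^2\le-2\gamma\operatorname{dist}(h,\mathcal F).$$

Thus the solution stays in a compact sublevel set and exists for all $t\ge0$, and $h$ decreases to a finite limit $c$. We have $c\in\mathcal F$, since otherwise $\dot h$ would eventually stay below a negative constant.

As $\mathcal F$ is finite, there is $t_0$ such that $\operatorname{dist}(h(t),\mathcal F)=h(t)-c$ for all $t\ge t_0$. For these $t$, it follows that $h(t)-c\le(h(t_0)-c)e^{-2\gamma(t-t_0)}$. By the Cauchy–Schwarz inequality,

$$\int_t^{t+1}\|\dot x\|\,ds\le\sqrt{h(t)-h(t+1)}\le\sqrt{h(t_0)-c}\;e^{-\gamma(t-t_0)}.$$

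Summing over consecutive unit intervals shows that $\|\dot x\|$ is integrable. Hence $x(t)$ has a limit $x_\infty$ in the sublevel set, and

$$\|x(t)-x_\infty\|\le\frac{\sqrt{h(t_0)-c}}{1-e^{-\gamma}}\;e^{-\gamma(t-t_0)},\qquad t\ge t_0.\tag{4}$$

A larger constant covers $[0,t_0]$. Finally, the integrable function $\|\dot x\|$ tends to $\|\nabla f(x_\infty)\|$, which must therefore be zero. □

## IV. NIC FLOW CONVERGENCE ANALYSIS

We now verify the two hypotheses of Lemma 3.1 for the NIC, beginning with compactness.

*Lemma 4.1:* For every real $a$, the set $\{W\in\mathcal D\mid J(W)\le a\}$ is compact.

*Proof:* Since $W^{\mathrm T}RW$ is always positive semidefinite, this set equals

$$\left\{W\in\mathcal R^{n\times r}\;\middle|\;\det(W^{\mathrm T}RW)\ge e^{\|W\|^2-2a}\right\}.$$

It is closed, and it is bounded because the determinant is a polynomial in $W$. □

To state the gradient inequality, fix $\delta>0$ such that $|\ln\lambda_i-\ln\lambda_j|\ge\delta$ whenever $\lambda_i$ and $\lambda_j$ are positive and unequal. Define

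$$\gamma\triangleq\frac{\delta}{\delta+4},\qquad\mathcal F\triangleq\left\{\frac12\sum_{k=1}^r(1-\ln\mu_k)\;\middle|\;\text{each }\mu_k\text{ is a positive eigenvalue of }R\right\}.$$

The $\mu_k$ may be repeated freely. The set $\mathcal F$ is finite and nonempty.

*Lemma 4.2:* For every $W\in\mathcal D$,

$$\|\nabla J(W)\|^2\ge2\gamma\operatorname{dist}(J(W),\mathcal F).\tag{5}$$

*Proof:* Choose an orthogonal matrix $P$ such that $V\triangleq WP=[v_1,\dots,v_r]$ satisfies $V^{\mathrm T}RV=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Then $\sigma_k=v_k^{\mathrm T}Rv_k>0$ and $\nabla J(W)P=V-RV\Sigma^{-1}$, so that

$$2J(W)=\sum_{k=1}^r\left(\|v_k\|^2-\ln\sigma_k\right),\qquad\|\nabla J(W)\|^2=\sum_{k=1}^r\left\|v_k-\frac{Rv_k}{\sigma_k}\right\|^2.$$

By the triangle inequality, it is enough to find, for each vector $v$ with $\sigma\triangleq v^{\mathrm T}Rv>0$, a positive eigenvalue $\mu$ such that

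$$\left|\,\|v\|^2-\ln\sigma-(1-\ln\mu)\right|\le\left(1+\frac4\delta\right)\left\|v-\frac{Rv}{\sigma}\right\|^2.\tag{6}$$

Let $\mu$ be a positive eigenvalue that minimizes $|\ln(\mu/\sigma)|$. Put $y=\mu/\sigma$, $y_i=\lambda_i/\sigma$, and $a_i=(u_i^{\mathrm T}v)^2$. Since $\sum_ia_i=\|v\|^2$ and $\sum_ia_iy_i=1$, inequality (6) reads

$$\left|\sum_{i=1}^na_i\,(1-y_i+y_i\ln y)\right|\le\left(1+\frac4\delta\right)\sum_{i=1}^na_i\,(1-y_i)^2.\tag{7}$$

We compare the two sums term by term, using

$$0\le1-s+s\ln s\le(1-s)^2,\qquad s(\ln s)^2\le(1-s)^2\qquad(s>0).\tag{8}$$

The first of these is a rearrangement of $1-1/s\le\ln s\le s-1$. The second is $z^2\le\sinh^2z$ at $z=\frac12\ln s$.

If $y_i=0$, the coefficient of $a_i$ is $1$ in both sums. If $y_i>0$, let $d=|\ln y-\ln y_i|=|\ln\mu-\ln\lambda_i|$. Either $d=0$ or $d\ge\delta$, and $d\le2|\ln y_i|$ by the choice of $\mu$. Hence $d\le d^2/\delta\le4(\ln y_i)^2/\delta$, and (8) gives

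$$|1-y_i+y_i\ln y|\le(1-y_i+y_i\ln y_i)+y_id\le\left(1+\frac4\delta\right)(1-y_i)^2.$$

This proves (7). □

The main result now follows. Its parts i)–iii) are the three assertions of [3, Th. 4.3], and (9) strengthens them.

*Theorem 4.1:* For every $W_0\in\mathcal D$, the NIC flow (2) has a unique solution in $\mathcal D$ for all $t\ge0$. There are a stationary point $W_\infty\in\mathcal D$ and a constant $C$, both depending on $W_0$, such that

$$\|W(t)-W_\infty\|\le Ce^{-\gamma t},\qquad t\ge0.\tag{9}$$

Moreover:

i) The limit $W_\infty$ belongs to, and hence $W(t)$ converges to, a set

$$\{[u_{i_1},\dots,u_{i_r}]\,Q\mid Q^{\mathrm T}Q=I_r\},\qquad1\le i_1<\cdots<i_r\le n,\tag{10}$$

where the eigenvectors of any repeated eigenvalue are suitably chosen.

ii) If $\operatorname{dist}(W(t),\mathcal M)\to0$, then $W(t)$ converges to a single point of $\mathcal M$.

iii) Convergence to a point of $\mathcal M$ is exponential.

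*Proof:* By Lemmas 4.1 and 4.2, Lemma 3.1 applies to $J$. This gives the solution, the stationary point $W_\infty$, and (9).

Form $V=W_\infty P$ and $\Sigma$ as in the proof of Lemma 4.2. Stationarity means $RV=V\Sigma$. Thus $\Sigma=V^{\mathrm T}RV=V^{\mathrm T}V\Sigma$, and so $V^{\mathrm T}V=I_r$. The columns of $V$ are therefore orthonormal eigenvectors of $R$. Complete them to an orthonormal eigenbasis, ordered by eigenvalue. Since $W_\infty=VP^{\mathrm T}$, and since signs and permutations of columns can be absorbed into $Q$, part i) follows.

Parts ii) and iii) follow from (9), because $\mathcal M$ is closed. □

*Remark 4.1:* If the positive eigenvalues are simple, part i) holds for any eigenbasis fixed in advance. Otherwise the freedom to choose the eigenvectors is necessary, and [3, Th. 4.3] must also be read in this way. For example, let $R=\operatorname{diag}(2,1,1)$ and $r=1$, with $u_i$ the coordinate vectors. Then $(0,1,1)^{\mathrm T}/\sqrt2$ is a stationary point lying in none of the sets $\{\pm u_i\}$.

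The proof of the theorem is complete at this point. The center manifold estimate behind part iii) in [3] has constants that are uniform over nearby initial conditions. We show that this feature is retained as well.

*Corollary 4.1:* There are a neighborhood $\mathcal U\subset\mathcal D$ of $\mathcal M$ and a constant $K$ such that, for every $W_0\in\mathcal U$, the limit $W_\infty$ lies in $\mathcal M$ and

$$\|W(t)-W_\infty\|\le Ke^{-\gamma t}\operatorname{dist}(W_0,\mathcal M),\qquad t\ge0.$$

*Proof:* On $\mathcal M$, we have $\nabla J=0$ and $J=c_*\triangleq\frac12\sum_{k=1}^r(1-\ln\lambda_k)$. Choose $\varepsilon>0$ so that no other point of $\mathcal F$ lies within $2\varepsilon$ of $c_*$. Since $\mathcal M$ is compact, Taylor's formula gives a neighborhood $\mathcal U$ and a constant $L>0$ with

$$J(W_0)-c_*\le L\operatorname{dist}(W_0,\mathcal M)^2<\varepsilon,\qquad W_0\in\mathcal U.$$

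By (10), $c=J(W_\infty)=\frac12\sum_{k}(1-\ln\lambda_{i_k})$ belongs to $\mathcal F$, and $c\ge c_*$ because $i_k\ge k$. Thus $c_*\le c\le J(W(t))<c_*+\varepsilon$ for all $t\ge0$, and so $c=c_*$. This forces $\lambda_{i_r}=\lambda_r$, whence $i_r=r$ and $W_\infty\in\mathcal M$. The same bounds allow $t_0=0$ in (4), which gives the estimate with $K=\sqrt L/(1-e^{-\gamma})$. □

## V. DISCUSSIONS AND CONCLUSIONS

The convergence theorem for the NIC flow has been reduced to the termwise comparison (7). Apart from calculus, the proof uses only the diagonalization of symmetric matrices and the basic existence theorem for differential equations. It compares with [3] as follows.

i) The Hessian, the tangent space computation, and the center manifold theorems are removed, and no other general convergence theorem is cited in their place.

ii) Existence, convergence to a point, and the exponential rate come from one argument, which also covers singular $R$ and repeated eigenvalues.

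iii) Exponential convergence to a point holds for every initial condition in $\mathcal D$, whether or not the limit is in $\mathcal M$.

iv) The rate $\gamma$ is explicit. It depends only on ratios of eigenvalues, in agreement with the invariance of (2) under scaling of $R$.

The rate $\gamma$ has not been optimized. The exact domain of attraction of $\mathcal M$, which is the subject of a separate conjecture in [3], is not treated here.

## REFERENCES

[1] E. Oja, "Neural networks, principal components, and subspaces," *Int. J. Neural Syst.*, vol. 1, pp. 61–68, 1989.

[2] Y. Miao and Y. Hua, "Fast subspace tracking and neural network learning by a novel information criterion," *IEEE Trans. Signal Processing*, vol. 46, pp. 1967–1979, July 1998.

[3] W. Liu, W.-Y. Yan, V. Sreeram, and K. L. Teo, "Global convergence analysis for the NIC flow," *IEEE Trans. Signal Processing*, vol. 49, 2001.

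[4] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*. Bologna, Italy: Univ. Bologna, 1984, pp. 115–117.

[5] S. Yoshizawa, U. Helmke, and K. Starkov, "Convergence analysis for principal component flows," *Int. J. Appl. Math. Comput. Sci.*, vol. 11, pp. 223–236, 2001.

[6] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, pp. 864–878, 1963.

[7] P. M. N. Feehan, "On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half," arXiv:1803.11319, 2018.

[8] H. Liu, W. Wu, and A. M.-C. So, "Quadratic optimization with orthogonality constraints: Explicit Łojasiewicz exponent and linear convergence of line-search methods," arXiv:1510.01025, 2015.

[9] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent," arXiv:2209.03480, 2022.

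[10] X. Wang, J. Hu, and H.-T. Wai, "Incremental aggregation on the Grassmannian for asynchronous eigenspace computation," arXiv:2608.04406, 2026.

[11] B. N. Parlett, *The Symmetric Eigenvalue Problem*. Philadelphia, PA: SIAM, 1998.
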